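\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\MB}{\mathit{MB}}
\newcommand{\Xt}{\tilde{X}}

\title{Knockoffs in One Sweep:\\ A Short Proof of Validity for Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoffs are synthetic features that make it possible to select variables while controlling the false discovery rate. The guarantee requires that swapping features with their knockoffs leave the joint distribution unchanged. Gimenez, Ghorbani and Zou proposed a knockoff sampler for Bayesian networks with latent variables, and established this symmetry by an induction on partially marginalized joint densities. We prove their theorem in full, in a few lines and without computing any density. After the nodes are reordered, one observation shows both that the sampler stays in equilibrium and that its output has the required symmetry. The argument also identifies the visiting orders for which the sampler is valid on an arbitrary undirected graph.
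\end{abstract}

\section{INTRODUCTION}

A feature can predict an outcome merely because it is correlated with other features that matter. The knockoff procedure \citep{BC,CFJL} guards against such false discoveries by comparing each feature with a synthetic control. In its Model-X form it needs no model for the outcome, but it does need a sampler whose output is exchangeable with the features. Each new sampler therefore calls for a proof of exchangeability.

Short proofs are known for some latent variable models. \citet{SSC} treat hidden Markov models by first building a knockoff of the whole hidden chain. \citet[Theorem 2.1]{LZ} assume that the features are independent given a latent variable, draw that variable from its posterior, and resample the features independently. Related constructions appear in \citet{RRG}, \citet{HJ} and \citet{Berti}.

The sampler of \citet{GGZ} is more flexible. It updates the nodes of a Bayesian network one at a time, the nodes may be vectors with dependent coordinates, and each new value may depend on the old one. The updated hidden nodes are in general not a knockoff of the original ones, so neither of the proofs above applies as it stands. The validity of this sampler is the main theorem of that paper (Theorem 3.2 there). The only proof of the full statement that we know is the original one (Appendix A.4 there), which follows the joint density of all variables through the algorithm.

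\paragraph{Our Contributions.} We give a simpler proof under the same hypotheses. It uses only the defining properties of a Markov blanket and of the local updates. It does not even need the product formula for the features given the latent variables, on which the proofs of Sesia et al.\ and of Liu and Zheng rely. As a by-product, we characterize the valid visiting orders on any undirected graph.

\section{BACKGROUND ON KNOCKOFFS}

Let $U,\tilde U$ be random vectors of the same dimension. A \emph{swap} chooses a set of coordinates and exchanges those entries of $U$ with the corresponding entries of $\tilde U$. We call the pair $(U,\tilde U)$, or its law, \emph{exchangeable} if every swap preserves that law. Swapping all coordinates shows that an exchangeable law has equal marginals.

\begin{definition}[\citealp{CFJL}]
Given features $U$ and a response $Y$, a vector $\tilde U$ is a \emph{valid knockoff} of $U$ if $(U,\tilde U)$ is exchangeable and $\tilde U$ is independent of $Y$ given $U$.
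\end{definition}

Throughout, a draw from a probability kernel is a measurable function of the kernel's arguments and of a random seed. Each draw has its own seed, independent of the data and of the other seeds. The sampler below sees only the features and these seeds, so the condition involving $Y$ holds automatically.

\section{SAMPLING KNOCKOFFS FROM A BAYESIAN NETWORK}

\paragraph{The Model} Let $P$ be the law of a Bayesian network $X=(X_1,\dots,X_m)$, numbered so that parents precede their children. Each $X_i$ is a finite-dimensional random vector and need not have a density. The nodes are split into a hidden set $H$ and an observed set $O$, and the features are the coordinates of $X_O$.

The Markov blanket $\MB(i)$ consists of the parents of $i$, its children, and the other parents of its children. Thus $j\in\MB(i)$ if and only if $i\in\MB(j)$, and in that case we call $i$ and $j$ \emph{neighbors}. The blanket screens a node off from the rest of the network \citep{Pearl}: under $P$,
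\begin{equation}\label{eq:blanket}
X_i \mid X_{-i}\ \sim\ P_i(\,\cdot\mid X_{\MB(i)}),
\end{equation}
where $X_{-i}$ collects the other nodes and $P_i$ is the conditional law of node $i$ given its blanket.

\paragraph{Local Updates} The sampler is supplied with a way of making a knockoff of each node when its blanket is held fixed.

\begin{definition}[\citealp{GGZ}]\label{def:conj}
A probability kernel $Q_i$ is an \emph{exchangeable conjugate} of $P_i$ if, for each value $v$ of the blanket, $P_i(du\mid v)\,Q_i(d\tilde u\mid u,v)$ is an exchangeable law for $(u,\tilde u)$.
\end{definition}

For instance, a scalar node can be redrawn from $P_i(\cdot\mid v)$, and any node can be left as it is.

\paragraph{The Sampler} Algorithm~\ref{alg} is Algorithm 1 of \citet{GGZ}, written with a working vector $Z$ that is overwritten in place. When node $i$ is reached, $Z=(\Xt_1,\dots,\Xt_{i-1},X_i,\dots,X_m)$. The update therefore reads $X_i$, the new values of the earlier neighbors, and the old values of the later ones.

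\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\Input{Features $X_O$, posterior $P^{H|O}$, an exchangeable conjugate $Q_i$ for each node.}
Draw $X_H\sim P^{H|O}(\cdot\mid X_O)$ and set $Z\leftarrow X$\;
\For{$i=1$ \KwTo $m$}{
Draw $\Xt_i\sim Q_i(\cdot\mid Z_i,Z_{\MB(i)})$ and set $Z_i\leftarrow \Xt_i$\;
}
\Return $\Xt_O$
\caption{The Sampler of Gimenez, Ghorbani and Zou}\label{alg}
\end{algorithm}

From now on $X_H$ denotes the value drawn in line 1. Since $X_O$ has its marginal law under $P$, the completed vector $X$ has law $P$.

\begin{theorem}[\citealp{GGZ}]\label{thm}
If no observed node has a descendant, then $(X_O,\Xt_O)$ is exchangeable, and hence Algorithm~\ref{alg} returns a valid knockoff of $X_O$.
\end{theorem}

Appendix~\ref{app:main} gives the proof. The idea is to consider one observed node at a time and to visit it immediately after the hidden nodes. Its old and new values are exchangeable given the rest of the working vector, and no later update reads either of them.

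\paragraph{Comparison with the Original Proof} The induction hypothesis of \citet{GGZ} is a formula for the joint density of $(X,\Xt)$ with some hidden variables summed out. It has three parts: the model density at a mixed argument, forward kernels for the unvisited nodes, and reversed kernels for the visited observed nodes. Each step reverses one more kernel and then treats hidden and observed nodes separately. A further computation shows that the final formula is symmetric. Our induction hypothesis is just ``$Z\sim P$''. The step is the same at every node, and the statement that drives it is also the symmetry needed at the end.

The ingredients have precedents. That reversible updates of single components preserve the target law is basic to Markov chain Monte Carlo \citep{Hastings}, and \citet{Bates} develop the link between reversibility and knockoffs. That non-neighboring updates commute is standard for sequential dynamical systems \citep{Reidys}. Checking one swap at a time goes back to \citet{CFJL}. \citet{GGZ} themselves liken their loop to a Gibbs pass, and they too use that the neighbors of an observed node are hidden and precede it. The simplification comes from using this last fact to reorder the loop at the outset, after which there is no joint density to track.

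\section{BEYOND BAYESIAN NETWORKS: VALID VISITING ORDERS}

This section is not needed for Theorem~\ref{thm}. Our proof uses the directions of the edges only to justify the reordering, so it is natural to ask what happens without them.

Let $G$ be an undirected graph on $\{1,\dots,m\}$, let $\MB(i)$ now denote the neighbors of $i$ in $G$, and let $O$ be any set of nodes. Algorithm~\ref{alg} makes sense for every law $P$ satisfying \eqref{eq:blanket}. Call a path $v_0,\dots,v_r$ of $G$ \emph{increasing} if $r\geq1$ and $v_0<\dots<v_r$.

\begin{proposition}\label{prop}
The pair $(X_O,\Xt_O)$ is exchangeable for every $P$ satisfying \eqref{eq:blanket} and every choice of exchangeable conjugates if and only if no increasing path has both ends in $O$.
\end{proposition}

See Appendix~\ref{app:orders} for the proof.

\paragraph{Discussion} The sweep preserves $P$ in any order. What can destroy exchangeability is the new value of one observed node being passed along to the update of another. In the setting of Theorem~\ref{thm} this cannot happen, because no increasing path even starts at an observed node.

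\appendix
\section*{APPENDIX}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm}: Validity of the Sampler}\label{app:main}

\begin{proof}
Every swap is a composition of swaps within single nodes. So fix $l\in O$ and a swap of some coordinates of $X_l$ and $\Xt_l$.

An observed node has no children, so its neighbors are its parents, which are hidden and precede it. Hence the order
\[
H\ \text{(in its original order)},\qquad\text{then } l,\qquad\text{then } O\setminus\{l\}
\]
reverses no pair of neighbors. In this order each draw has the same arguments as before, and with the same seeds the output is the same. Run the loop in this order.

Suppose that $Z\sim P$ when a node $i$ is reached. By \eqref{eq:blanket}, the law of $(X_i,\Xt_i)$ given $Z_{-i}$ is the one in Definition~\ref{def:conj}, with $v=Z_{\MB(i)}$. Thus
\begin{equation}\label{eq:local}
(X_i,\Xt_i)\ \text{is exchangeable given}\ Z_{-i}.
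\end{equation}
In particular $X_i$ and $\Xt_i$ have the same law given $Z_{-i}$, so $Z\sim P$ still holds after the update. Since $Z\sim P$ at the start, \eqref{eq:local} holds at every node.

Now take $Z$ at the visit to $l$. By \eqref{eq:local}, our swap preserves the law of $(X_l,\Xt_l,Z_{-l})$. For every other observed node $j$, the pair $(X_j,\Xt_j)$ is a function of $Z_{-l}$ and a seed not yet used, because all neighbors of $j$ are hidden. Hence the swap preserves the law of $(X_O,\Xt_O)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}: Valid Visiting Orders}\label{app:orders}

\begin{proof}
Suppose that no increasing path has both ends in $O$. Then no two observed nodes are neighbors, and the set $A$ of starting points of increasing paths ending in $O$ is contained in $H$. Fix $l\in O$. Visit $A$, then $l$, then $O\setminus\{l\}$, then $H\setminus A$, keeping the original order within each set. If $i<j$ are neighbors and $j\in A\cup O$, then $i\in A$, so no pair of neighbors is reversed. The visits to $H\setminus A$ come after the output has been produced, and the last two paragraphs of the previous proof apply unchanged.

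Conversely, suppose that an increasing path has both ends in $O$, and rename its nodes $0,\dots,r$. Fix $0<\rho<1$. Let $(X_0,\dots,X_r)$ be the centered Gaussian Markov chain with $\mathbb E[X_sX_t]=\rho^{|s-t|}$, and let the other nodes be standard normal, independent of each other and of the chain. This law satisfies \eqref{eq:blanket}. Given all other nodes, the conditional means of $X_0$, of $X_t$ for $0<t<r$, and of $X_r$ are respectively
\[
\rho X_1,\qquad \frac{\rho}{1+\rho^2}\,(X_{t-1}+X_{t+1}),\qquad \rho X_{r-1}.
\]
Take $Q_i(\cdot\mid u,v)=P_i(\cdot\mid v)$ and put $c_t=\mathbb E[X_0\Xt_t]$. The path is visited from $0$ to $r$, so
\[
c_0=\rho^2,\qquad
c_t=\frac{\rho}{1+\rho^2}\,(c_{t-1}+\rho^{t+1})\quad(0<t<r),\qquad
c_r=\rho\,c_{r-1}.
\]
By induction $c_t<\rho^t$ for all $t$. Hence $\mathbb E[X_0\Xt_r]<\mathbb E[X_0X_r]$, and swapping $X_r$ with $\Xt_r$ changes the law of $(X_O,\Xt_O)$.
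\end{proof}

\end{document}
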